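# Reward-Free Model-Based Reinforcement Learning with Monte Carlo Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-free exploration in linear mixture Markov decision processes (MDPs) whose feature mapping can only be sampled, as happens when the basis kernels are black-box simulators. If the reward is known, Monte Carlo integration is an adequate substitute for exact features, and the number of simulator calls is nearly linear in the number $SA$ of state-action pairs. We show that this fails when the reward is withheld, and we determine the price. To find an $\epsilon$-optimal policy from $K$ real episodes,
$$\frac{S^2A}{K\epsilon^2}+\frac{S^{5/3}A}{\epsilon^{4/3}}$$
calls are necessary and sufficient, up to logarithms and factors polynomial in the dimension, the horizon and the parameter norm. This holds for $S\ge\epsilon^{-4}$, for horizons at least logarithmic in $S$, and for every $K$ between a threshold independent of $S,A$ and a constant times $SA\epsilon^{-2}$. The upper bound is attained by a new algorithm, MC-RFE, which builds a vector-valued pseudo value function from collisions between simulated and observed states. The lower bound uses only two simulators. If likelihood ratios can also be evaluated, the cost is again nearly linear in $SA$.

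## 1 Introduction

A reinforcement learning (RL) agent is often asked to solve many tasks in one environment. *Reward-free exploration* [10] models this by splitting learning in two. The agent first gathers episodes without seeing a reward. It is then handed a reward and must plan with no further interaction.

For large state spaces, Zhang, Zhou and Gu [22] studied this problem in *linear mixture MDPs*, where $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ for an unknown $\theta^*\in\mathbb R^d$. Their algorithm, UCRL-RFE, needs a number of episodes that does not depend on $S$ or $A$. They assume that the integral $\psi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ of a given function $V$ can be computed, and they name Monte Carlo as a way to do so. This is the natural kind of access when the environment is modeled as a mixture of simulators.

UCRL-RFE, however, does more than integrate given functions. Having no reward, it regresses on a *pseudo value function*, which maximizes $\|\psi_f(s,a)\|_{\Sigma^{-1}}$ over all bounded $f$. It must therefore find a function on which the basis kernels disagree. This raises a question:

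> *Is Monte Carlo access to the features enough for reward-free exploration, and how much simulation does it take?*

We answer it for all algorithms, whether or not they use pseudo value functions. Our contributions are as follows.

- We introduce a vector-valued pseudo value function that needs no maximization. Its covariance matrix can be estimated from far fewer than $S$ simulator calls per state-action pair.
- We propose MC-RFE, which with $K$ episodes makes about $S^2A/(K\epsilon^2)+S^{5/3}A\epsilon^{-4/3}$ calls. Learning the features outright would take about $S^2A\epsilon^{-2}$ calls, so the saving is a factor of $\min\{K,(S/\epsilon^2)^{1/3}\}$.
- We prove a lower bound that matches in $S$, $A$, $K$ and $\epsilon$. Real episodes thus substitute for simulation until $K\approx(S/\epsilon^2)^{1/3}$. They then stop helping until $K\approx SA\epsilon^{-2}$, where the features can be ignored altogether.
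- We show that the cost is nearly linear in $SA$ if likelihood ratios are available, as it is if the reward is known. The extra cost arises only when both are missing.

**Notation.** We write $x=(s,a)$ for a state-action pair, $y$ for a next state, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $[t]_{(0,1)}$ is $t$ clipped to $[0,1]$. TV denotes total variation distance. The symbol $\tilde O$ hides logarithmic factors. The symbol $O^*$ also hides factors polynomial in the dimension $d$, the horizon $H$ and the norm bound $B$.

## 2 Related Work

**Reward-Free Exploration with Function Approximation.** Linear mixture MDPs were studied with known rewards in [13, 2]. Reward-free algorithms were given in [22] and by Chen et al. [6]. Zhang, Zhang and Gu [21] reached the optimal $\tilde O(H^2d^2\epsilon^{-2})$ episodes. These algorithms optimize over all value functions or all rewards with $\phi$ known, and our lower bound does not affect their guarantees in that model.

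In linear MDPs, reward-free RL has the same optimal dimension dependence as reward-aware RL [17]. It is exponentially harder if only $Q^*$ is linear [18]. The computational cost of reward-free RL relative to regression oracles is studied in [9, 15]. We know of no earlier bound on the amount of simulation that reward-free exploration requires.

**Distribution Testing.** The exponent $2/3$ comes from testing whether two distributions are equal [3, 16, 5]. Canonne et al. [4] showed that tolerating a small distance $\eta$ under the null adds a cost of about $S\eta/\epsilon^2$. Per state-action pair, our rate is theirs at $\eta=1/K$.

We borrow three tools from this literature: reweighting by empirical counts [7, 4], hiding light elements behind heavy ones [3, 16, 7], and moment matching [19, 4]. Gerber and Polyanskiy [8] determined the tradeoff between simulated and real samples for testing two simulators in one fixed experiment. In our problem the main cost is that of choosing the experiment, and the upper bound must also estimate a $d$-dimensional parameter while navigating an unknown MDP.

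| Result | Reward known | Access to $\phi$ | Episodes | Simulator calls |
|---|---|---|---|---|
| UCRL-RFE+ [22] | no | exact | $\tilde O(H^4d(H+d)\epsilon^{-2})$ | n/a |
| HF-UCRL-RFE++ [21] | no | exact | $\tilde O(H^2d^2\epsilon^{-2})$ | n/a |
| UCBZero [23] | no | none | $\tilde O(H^5SA\epsilon^{-2})$ | $0$ |
| Proposition 5.2 | yes | samples | $\tilde O(H^3d^2\epsilon^{-2})$ | $O^*(SA\epsilon^{-4})$ |
| Theorem 5.1 | no | samples, ratios | $K_0$ | $O^*(SA\epsilon^{-4})$ |
| MC-RFE (Cor. 4.3) | no | samples | $K\ge K_0$ | $O^*\big(\frac{S^2A}{K\epsilon^2}+\frac{S^{5/3}A}{\epsilon^{4/3}}\big)$ |
| Lower bound (Thm. 6.1) | no | samples | $K\le cSA\epsilon^{-2}$ | $\tilde\Omega\big(\frac{S^2A}{K\epsilon^2}+\frac{S^{5/3}A}{\epsilon^{4/3}}\big)$ |

*Table 1: Episodes and simulator calls. Here $K_0=\tilde O(B(B+d)dH^3\epsilon^{-2})$.*

## 3 Preliminaries

We consider a time-homogeneous episodic MDP with $S$ states, $A$ actions, horizon $H$, initial distribution $\mu$ and kernel $\mathbb P$. An episode reveals $s_1,a_1,\dots,s_H,a_H,s_{H+1}$. A reward $r=\{r_h\}_{h=1}^H$ is deterministic with values in $[0,1]$. We write $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ for its value functions, and $[\mathbb PV](x)=\sum_y\mathbb P(y|x)V(y)$. A policy $\pi$, possibly a mixture of policies, is $\epsilon$-optimal if $\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)]\le\epsilon$.

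**Definition 3.1** (Linear mixture MDP with Monte Carlo features). The kernel is $\mathbb P(y|x)=\langle\phi(y|x),\theta^*\rangle$, where $\theta^*\in\mathbb R^d$ and $\|\theta^*\|\le B$. The learner accesses $\phi$ only through a simulator. A *call* at any pair $x$ returns an independent draw of a state $Y$ and a weight $w\in\mathbb R^d$ such that
$$\|w\|\le1,\qquad \mathbb E\big[w\,\mathbf 1\{Y=y\}\big]=\phi(y|x)\quad\text{for all }y.$$

Thus $wV(Y)$ is an unbiased estimate of $\psi_V(x)$. Let $\nu_x$ be the law of $Y$. Then
$$\|\phi(y|x)\|\le\nu_x(y),\qquad \mathbb P(y|x)\le B\nu_x(y),\qquad B\ge1. \tag{1}$$

**Remark 3.2.** Suppose $\mathbb P$ is a convex combination of simulators $P_1,\dots,P_d$. Draw $i$ uniformly and $Y\sim P_i(\cdot|x)$, and let $w$ be the $i$-th coordinate vector. This satisfies Definition 3.1 with $\phi_i=P_i/d$ and $B=d$. The definition also covers signed basis measures.

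**Definition 3.3** ($(\epsilon,\delta)$-learnability). A reward-free algorithm $(\epsilon,\delta)$-learns with $K$ episodes and $M$ calls if the following holds for every instance of Definition 3.1 and every reward $r$. The algorithm collects at most $K$ episodes before it sees $r$ and none afterwards. It makes at most $M$ calls in total. With probability at least $1-\delta$ it returns an $\epsilon$-optimal policy. Calls and episodes may be interleaved and chosen adaptively.

## 4 Algorithm and Main Results

MC-RFE keeps the outline of UCRL-RFE: it plans for an exploration-driven reward, runs the resulting policy, and updates a regression. Fix $\epsilon,\delta\in(0,1)$ and $K$, and set
$$T=KH,\qquad \ell=\log\frac{8T}\delta,\qquad \iota=\log\frac{24S^2AT}\delta,\qquad \beta^2=20B(B+d\ell),\qquad \zeta=\frac{\epsilon}{12H^2},$$
$$R=\frac{5\cdot10^4\,\beta^2H^3d\ell}{\epsilon^2},\qquad m=\Big\lceil\iota\max\Big\{\frac{SR}K,\,40T^2\Big\}\Big\rceil,\qquad n_0=\Big\lceil\frac{2B^2\iota}{\zeta^2}\Big\rceil .$$
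The quantity $R$ depends on $K$ only through $\ell$. Let $K_0$ be the least integer such that $K\ge R$ for all $K\ge K_0$. Then $K_0=\tilde O(B(B+d)dH^3\epsilon^{-2})$, and $K_0$ does not depend on $S$ or $A$.

### 4.1 Planning phase algorithm

Both phases use Monte Carlo value iteration, with values normalized to $[0,1]$.

> **Algorithm 1:** $\texttt{PLAN}(\theta,\{c_h\}_{h=1}^H)$
>
> Set $V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. At each $x$, make $n_0$ fresh calls and let $\hat\psi_h(x)$ be the average of $wV_{h+1}(Y)$.
> 2. Set $Q_h(x)=\min\{1,\ c_h(x)+[\langle\hat\psi_h(x),\theta\rangle]_{(0,1)}\}$.
> 3. Set $V_h(s)=\max_aQ_h(s,a)$ and let $\pi_h(s)$ be a maximizer.
>
> Return $\pi=\{\pi_h\}_{h=1}^H$.

### 4.2 Exploration phase algorithm

Before the first episode we draw three batches $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of $m$ calls at every $x$. Let $N_x(y)$ count the occurrences of $y$ in $\mathcal B_1$, and put
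$$\omega_x(y)=\frac{2N_x(y)+8\iota}m,\qquad \kappa=\sum_y\omega_x(y)=2+\frac{8\iota S}m. \tag{2}$$
With high probability $\omega_x\ge\nu_x$. The regression target we would like to use, and its covariance matrix, are
$$g_x(y)=\frac{\phi(y|x)}{\omega_x(y)},\qquad G_x=\sum_y\frac{\phi(y|x)\phi(y|x)^\top}{\omega_x(y)}.$$
By linearity and the Cauchy–Schwarz inequality,
$$\mathbb E_{y\sim\mathbb P(\cdot|x)}[g_x(y)]=G_x\theta^*,\qquad \sum_y|\langle\phi(y|x),v\rangle|\le\sqrt{\kappa\,v^\top G_xv}\quad\text{for all }v. \tag{3}$$
So a regression on the single vector-valued function $g_x$ controls the error for every bounded value function, at the price of the factor $\kappa$.

We cannot evaluate $g_x$. Instead, a batch $\mathcal B$ of calls at $x$ defines the *pseudo value function*
$$u_{\mathcal B}(y)=\frac1{|\mathcal B|\,\omega_x(y)}\sum_{(Y,w)\in\mathcal B}w\,\mathbf 1\{Y=y\}. \tag{4}$$
We estimate the covariance matrix by
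$$\hat G_x=\frac1m\sum_{(Y,w)\in\mathcal B_3}u_{\mathcal B_2}(Y)\,w^\top,\qquad \Gamma_x=\Big(\frac{\hat G_x+\hat G_x^\top}2+\frac IT\Big)_+, \tag{5}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

When $m\ll S$, the function $u_{\mathcal B_2}$ vanishes at most states and may be far from $g_x$. The matrix $\hat G_x$ is nevertheless accurate to $\tilde O(m^{-1/2})$. Larger batches are needed only at the pairs that the agent visits.

> **Algorithm 2:** MC-RFE
>
> **Phase I: Exploration.** Compute $\omega_x$ and $\Gamma_x$ for all $x$. Set $\Sigma_1=I$ and $b_1=0$. For each $k$, define
> $$\theta_k=\arg\min_{\|\theta\|\le B}\ \|\theta\|_{\Sigma_k}^2-2\langle\theta,b_k\rangle,\qquad e_k(x)=\min\Big\{1,\ \beta\sqrt{\kappa\operatorname{tr}(\Sigma_k^{-1}\Gamma_x)}\Big\}.$$
> For $k=1,\dots,K$:
>
> 1. Compute $\pi^k=\texttt{PLAN}(\theta_k,\{2e_k+\zeta\}_h)$. Run it for one episode and observe the transitions $(x_h^k,s_{h+1}^k)$.
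> 2. For each $h$, make $mT$ fresh calls at $x_h^k$ and let $u_h^k$ be their pseudo value function (4).
> 3. Set $\Sigma_{k+1}=\Sigma_k+\sum_h\Gamma_{x_h^k}$ and $b_{k+1}=b_k+\sum_hu_h^k(s_{h+1}^k)$.
>
> **Phase II: Planning.** Receive $r$ and return $\pi=\texttt{PLAN}(\theta_{K+1},\{r_h/H\}_h)$.

### 4.3 Implementation details

Counts are stored only for the states that appear in a batch. Each call then costs a dictionary lookup and $O(d^2)$ arithmetic operations. Apart from maxima over actions, the only optimization is a convex quadratic problem over a $d$-dimensional ball, once per episode. The running time is therefore $O^*$ of the number of calls. By comparison, the implementation in [22] starts from the full $d\times S$ feature matrix of each pair.

### 4.4 Sample and simulation complexity

**Theorem 4.1** (Complexity of MC-RFE). *For every $K\ge K_0$, Algorithm 2 $(\epsilon,\delta)$-learns with $K$ episodes and at most $(4SA+T^2)m$ calls.*

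**Remark 4.2.** The success event of Phase I does not depend on the reward. On this event the same $\theta_{K+1}$ serves every reward, and only the fresh samples of the final $\texttt{PLAN}$ can cause a failure.

The two terms of $m$ move in opposite directions as $K$ grows. Balancing them gives our upper bound.

**Corollary 4.3.** *Let $S\ge\epsilon^{-4}$ and $K\ge K_0$. One can $(\epsilon,\delta)$-learn with $K$ episodes and*
$$M=O^*\Big(\frac{S^2A}{K\epsilon^2}+\frac{S^{5/3}A}{\epsilon^{4/3}}\Big)$$
*calls.*

## 5 Improved Algorithms with Likelihood Ratios or Rewards

Suppose the learner can also evaluate $\phi(y|x)/\nu_x(y)$ whenever $\nu_x(y)>0$. In the setting of Remark 3.2, this is the vector of ratios $P_i(y|x)/\sum_jP_j(y|x)$.

**Theorem 5.1** (Likelihood ratios). *With this additional access, one can $(\epsilon,\delta)$-learn with $K_0$ episodes and $O^*(SA\epsilon^{-4})$ calls and evaluations.*

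The next result is the reward-aware benchmark. It is a routine adaptation of UCRL-VTR [2], included so that the comparison is made within one model.

**Proposition 5.2** (Known reward). *If $r$ is known during exploration, then under Definition 3.1 alone an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $\tilde O(H^3d^2\epsilon^{-2})$ episodes and $O^*(SA\epsilon^{-4})$ calls.*

## 6 Lower Bound of Simulation Complexity

The hard instances have two simulators $P_1,P_2$, and the true kernel is one of them. By Remark 3.2 we may take $d=B=2$.

The agent starts at the root of a deterministic tree shared by both simulators. The tree has $n_{\rm leaf}=\min\{\lfloor S/8\rfloor,A^{H-2}\}$ leaves, all reached at step $h_0=1+\lceil\log_An_{\rm leaf}\rceil\le H-1$. At each leaf, one *safe* action leads to a state $\bot$. The other leaf-action pairs are the *probes* $x_1,\dots,x_N$, where $N=n_{\rm leaf}(A-1)$.

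Probes lead to the outcome states $[n]\times\{+,-\}$, where $n=\lfloor S/4\rfloor$. For a distribution $p$ on outcomes, define its mirror image by $\bar p(t,\pm)=p(t,\mp)$. We set
$$P_1(\cdot|x_j)=p_j,\qquad P_2(\cdot|x_j)=\bar p_j .$$
All states outside the tree are absorbing, so an episode visits at most one probe. The tree needs at most $3n_{\rm leaf}$ nodes, so $S$ states suffice.

At one probe the simulators will differ by order $\epsilon$, and at all others by $O(1/K)$. The agent has to find that probe by simulation, because the reward identifies it only after the episodes are spent.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $A,H,d,B\ge2$, $\epsilon\le c$ and $S\ge\epsilon^{-4}$, and put $N_0=\min\{SA,A^{H-1}\}$. If an algorithm $(\epsilon,1/3)$-learns with $K$ episodes and $M$ calls, where $\epsilon^{-2}\le K\le cN_0\epsilon^{-2}$, then*
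$$M\ge cN_0\Big(\frac{S}{K\epsilon^2\log^4S}+\frac{S^{2/3}}{\epsilon^{4/3}}\Big).$$
*This remains true if $\phi$ is revealed exactly, at no cost, in the planning phase.*

**Remark 6.2.** If $H\ge2+\log_AS$, then $N_0=SA$, and Theorem 6.1 matches Corollary 4.3 for all $K_0\le K\le cSA\epsilon^{-2}$. The upper limit on $K$ is also sharp up to $O^*(1)$. Indeed, UCBZero [23] finds an $\epsilon$-optimal policy for any fixed reward, hidden during exploration, from $\tilde O(H^5SA\epsilon^{-2})$ episodes and without features.

**Remark 6.3.** Take $H=d=B=2$, fix $\epsilon\le c$ and $K\ge\epsilon^{-2}$, choose $A\ge K\epsilon^2/c$, and let $S\to\infty$. The bound diverges. On a countable state space, therefore, no finite simulation budget yields a number of episodes independent of $A$. The guarantees of [22, 6, 21] cannot be recovered from Monte Carlo integration alone.

## 7 Conclusion

We determined how the simulation cost of reward-free exploration in linear mixture MDPs depends on $S$, $A$, $K$ and $\epsilon$. At fixed accuracy it exceeds the cost of reward-aware learning by a factor of order at least $S^{2/3}$, up to the factors hidden in $O^*$. Likelihood ratios remove this excess.

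Our bounds are not matched in $d$, $H$, $B$ or logarithmic factors, and the lower bound does not cover $S<\epsilon^{-4}$. The threshold $K_0$ is also larger than the optimal episode count for exact features, by a factor of $H$ and a polynomial in $B$.

## A Proofs of Upper Bounds

Number the real transitions in order as $(x_j,y_j)$, $j\in[T]$, and let $u_j$ be the corresponding pseudo value functions. Let $\mathbb E_k$ denote expectation given everything up to and including the computation of $\pi^k$.

### A.1 Proof of Theorem 4.1

We use four lemmas, which are proved in Appendix B. The first collects what the simulator calls provide.

**Lemma A.1** (Simulation). *With probability at least $1-\delta/2$, all of the following hold.*

- *(a) $\omega_x(y)\ge\nu_x(y)$ for all $x,y$. Hence $\|g_x(y)\|\le1$ and $\operatorname{tr}G_x\le1$.*
- *(b) $G_x\preceq\Gamma_x\preceq G_x+2I/T$ for all $x$.*
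- *(c) $\big\|\sum_{j\le t}(u_j(y_j)-g_{x_j}(y_j))\big\|\le1$ for all $t\le T$.*
- *(d) In each of the $K+1$ runs of $\texttt{PLAN}$, $|\langle\hat\psi_h(x)-\psi_{V_{h+1}}(x),\theta\rangle|\le\zeta$ for all $h,x$.*

The second shows that $e_k$ bounds the error of a Bellman backup.

**Lemma A.2** (Confidence interval). *On the event of Lemma A.1, outside a further event of probability $\delta/8$, the following holds for all $k\in[K+1]$. We have $\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta$, and in the $k$-th run of $\texttt{PLAN}$,*
$$\big|[\langle\hat\psi_h(x),\theta_k\rangle]_{(0,1)}-[\mathbb PV_{h+1}](x)\big|\le e_k(x)+\zeta\quad\text{for all }h,x. \tag{6}$$

The third bounds the final error by the uncertainty met in any one episode.

**Lemma A.3** (Planning). *If (6) holds for all $k\in[K+1]$, then for every $k\in[K]$,*
$$\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)]\le6H\,\mathbb E_k\Big[\sum_he_k(x_h^k)\Big]+6H^2\zeta.$$

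The fourth is a matrix form of the elliptical potential lemma [1].

**Lemma A.4** (Summation). *Let $\Gamma_h^k\succeq0$ be determined by the end of episode $k$. Let $\Sigma_1\succ0$, $\Sigma_{k+1}=\Sigma_k+\sum_h\Gamma_h^k$ and $D=\log(\det\Sigma_{K+1}/\det\Sigma_1)$. For $a>0$, put $X_k=\sum_h\min\{1,a\sqrt{\operatorname{tr}(\Sigma_k^{-1}\Gamma_h^k)}\}$. With probability at least $1-\delta/8$,*
$$\sum_{k=1}^K\mathbb E_kX_k\le4HD+2a\sqrt{2HKD}+2H\ell.$$

*Proof of Theorem 4.1.* Apply Lemma A.4 with $a=\beta\sqrt\kappa$ and $\Gamma_h^k=\Gamma_{x_h^k}$. The events of the lemmas hold together with probability at least $1-\delta$.

By Lemma A.1(a,b), $\Sigma_{K+1}\preceq(T+3)I$, so $D\le d\ell$. Averaging Lemma A.3 over $k$ gives
$$\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)]\le\frac{36H^2d\ell}K+17\beta\sqrt{\frac{\kappa H^3d\ell}K}+\frac\epsilon2 .$$
Since $m\ge\iota SR/K$ and $K\ge R$, equation (2) gives $\kappa\le2+8K/R\le10K/R$. By the definition of $R$, each of the first two terms is at most $\epsilon/4$.

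It remains to count calls. The initial batches use $3SAm$ calls, and the pseudo value functions use $mT^2$. Since $n_0\le\iota HR\le\iota T$, the runs of $\texttt{PLAN}$ use $(K+1)HSAn_0\le2\iota T^2SA\le SAm$. ∎

### A.2 Proof of Corollary 4.3

Let $K_1=(S/\epsilon^2)^{1/3}$. The assumption $S\ge\epsilon^{-4}$ gives $\epsilon^{-2}\le K_1$ and $K_1^2\le S$. Run MC-RFE with
$$K'=\min\{K,\max\{K_0,\lceil K_1\rceil\}\}\ge K_0$$
episodes. Then $K'=O^*(K_1)$, so $T^2=O^*(K_1^2)=O^*(S)$. Also $1/K'\le1/K+1/K_1$, so $m=O^*(S/(K\epsilon^2)+K_1^2)$. Theorem 4.1 bounds the number of calls by $O^*(SAm)$, which is the claim. ∎

### A.3 Proof of Theorem 5.1

Run Algorithm 2 with $K=K_0$, $\omega_x=\nu_x$, $\kappa=1$ and $m=\lceil40\iota T^2\rceil$. Restrict sums over $y$ to the support of $\nu_x$, which contains every real next state by (1). The function $g_x$ can now be evaluated, and we use it in place of every pseudo value function, including the one in (5).

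Parts (a) and (c) of Lemma A.1 are immediate, and part (d) is unchanged. The matrix $\hat G_x$ is an average of $m$ independent copies of $g_x(Y)w^\top$. These have mean $G_x$ and Frobenius norm at most $1$, so part (b) follows from (8) below.

The rest of the proof of Theorem 4.1 applies unchanged. The number of calls and evaluations is $O(SAm)=O^*(SA\epsilon^{-4})$. ∎

### A.4 Proof of Proposition 5.2

Put $\zeta'=T^{-1/2}$ and $\beta'=\sqrt{d\log(8(1+TB^2)/\delta)}+2$. Before episode $k$, run value iteration with
$$Q_h^k(x)=\Big[r_h(x)/H+\langle\hat\psi_h^k(x),\theta_k\rangle+\beta'\|\hat\psi_h^k(x)\|_{\Sigma_k^{-1}}+\zeta'\Big]_{(0,1)},$$
and let $\pi^k$ be greedy. Here $\hat\psi_h^k(x)$ averages $wV_{h+1}^k(Y)$ over $\lceil2B^2\iota T\rceil$ fresh calls. The estimator $\theta_k$ and the matrix $\Sigma_k$ come from ridge regression with parameter $B^{-2}$. The features are $\hat\psi_h^{k'}(x_h^{k'})$ and the targets are $V_{h+1}^{k'}(s_{h+1}^{k'})$, for $k'<k$.

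By Hoeffding's inequality, with probability $1-\delta/2$ we always have $|\langle\hat\psi_h^k(x),\theta^*\rangle-[\mathbb PV_{h+1}^k](x)|\le\zeta'$. Each target therefore equals its linear prediction plus martingale noise in $[-1,1]$ plus a bias of at most $\zeta'$.

Without the bias, Theorem 2 of [1] gives $\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta'-1$ for all $k$ with probability $1-\delta/8$. As in [20], the bias vector $\eta$ adds at most $\|\Psi^\top\eta\|_{\Sigma_k^{-1}}\le\|\eta\|\le1$, where $\Psi$ is the design matrix. So $\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta'$.

Backward induction gives $V_h^k\ge V_h^*/H$. Hence $\Delta_h=V_h^k-V_h^{\pi^k}/H$ lies in $[0,1]$, and at $x=(s,\pi_h^k(s))$,
$$\Delta_h(s)\le\min\{1,2\beta'\|\hat\psi_h^k(x)\|_{\Sigma_k^{-1}}\}+2\zeta'+[\mathbb P\Delta_{h+1}](x).$$
Unroll this inequality and apply Lemma A.4 with $a=2\beta'$, $\Gamma_h^k=\hat\psi_h^k(x_h^k)\hat\psi_h^k(x_h^k)^\top$ and $D\le d\log(1+TB^2)$. The uniform mixture of $\pi^1,\dots,\pi^K$ then has error $\tilde O(\sqrt{H^3d^2/K}+H^2d/K)$. Thus $K=\tilde O(H^3d^2\epsilon^{-2})$ suffices, and the number of calls is $\tilde O(B^2SAT^2)$. ∎

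## B Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

We use the Bernstein form of Theorem 3.4 in [14]. Let $(Z_t)$ be a martingale in a Hilbert space with $Z_0=0$. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $\sigma^2$. Then
$$\Pr\Big(\max_t\|Z_t\|\ge\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2(\sigma^2+a\tau/3)}\Big). \tag{7}$$
In particular, let $\bar Z$ be an average of $m\ge40\iota T^2$ i.i.d. matrices of Frobenius norm at most $2$. Taking $a=4$ and $\sigma^2=4m$ gives
$$\Pr\big(\|\bar Z-\mathbb E\bar Z\|_F\ge1/(2T)\big)\le2e^{-m/(40T^2)}\le2e^{-\iota}. \tag{8}$$

*Part (a).* If $m\nu_x(y)\le8\iota$, the inequality is immediate. Otherwise the Chernoff bound gives $\Pr(N_x(y)<m\nu_x(y)/2)\le e^{-\iota}$. The two consequences follow from (1). For parts (b) and (c), condition on first batches that satisfy (a).

*Part (b).* The count of $y$ in $\mathcal B_2$ is binomial with mean at most $m\omega_x(y)$. It exceeds $2m\omega_x(y)$ with probability at most $e^{-m\omega_x(y)/3}\le e^{-\iota}$. Outside these events, $\|u_{\mathcal B_2}(y)\|\le2$ for all $y$.

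Given such a batch $\mathcal B_2$, the matrix $\hat G_x$ is an average of i.i.d. matrices of Frobenius norm at most $2$. Its conditional mean is
$$\tilde G_x=\sum_yu_{\mathcal B_2}(y)\phi(y|x)^\top=\frac1m\sum_{(Y,w)\in\mathcal B_2}w\,g_x(Y)^\top .$$
As a function of $\mathcal B_2$, the right side is itself an average of i.i.d. matrices, with norm at most $1$ and mean $G_x$. Two applications of (8) give $\|\hat G_x-G_x\|_F\le1/T$, with further failure probability $4e^{-\iota}$. Symmetrizing preserves this bound. So the matrix inside $(\cdot)_+$ in (5) lies between $G_x$ and $G_x+2I/T$, and it equals $\Gamma_x$.

*Part (c).* Reveal the calls of step 2 one at a time. A call made for transition $j$ contributes the martingale increment
$$\frac{w\mathbf 1\{Y=y_j\}-\phi(y_j|x_j)}{mT\,\omega_{x_j}(y_j)}.$$
Since $m\omega_{x_j}\ge8\iota$, its norm is at most $1/(4\iota)$. Its conditional second moment is at most
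$$\frac{\nu_{x_j}(y_j)}{(mT\omega_{x_j}(y_j))^2}\le\frac1{8\iota mT^2}.$$
There are $mT^2$ increments. By (7) with $\tau=1$, part (c) fails with probability at most $2e^{-\iota}$.

*Part (d).* Both $\theta$ and $V_{h+1}$ are fixed before the fresh calls, and $\langle w,\theta\rangle V_{h+1}(Y)\in[-B,B]$. By Hoeffding's inequality each estimate fails with probability at most $2e^{-n_0\zeta^2/(2B^2)}\le2e^{-\iota}$. There are at most $2SAT$ estimates.

The total failure probability is at most $(2S^2A+4SA+2+4SAT)e^{-\iota}\le\delta/2$. ∎

### B.2 Proof of Lemma A.2

The regression uses the whole next state, as in [12], but with estimated weights and simulated targets.

Condition on first batches that satisfy (a), and let $\xi_j=g_{x_j}(y_j)-G_{x_j}\theta^*$. By (3) these are martingale differences, and $\|\xi_j\|\le2$. Fix $v$ with $\|v\|\le2B$. Then $|\langle v,\xi_j\rangle|\le4B$. By (1) and (a), the conditional variance of $\langle v,\xi_j\rangle$ is at most
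$$\sum_y\mathbb P(y|x_j)\frac{\langle v,\phi(y|x_j)\rangle^2}{\omega_{x_j}(y)^2}\le B\,v^\top G_{x_j}v.$$
Put $W_t=\sum_{j\le t}G_{x_j}$, so that $W_t\preceq TI$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\frac1{4B}\sum_{j\le t}\langle v,\xi_j\rangle-\frac{v^\top W_tv}{16B}\Big)$$
is a supermartingale.

Apply Ville's inequality at each point of a $(2B/T)$-net of the ball of radius $2B$. The net can be chosen with at most $(3T)^d$ points, and $d\log(3T)+\log(8/\delta)\le2d\ell$. Moving $v$ to its nearest net point changes $\sum_{j\le t}\langle v,\xi_j\rangle$ by at most $4B$, and $v^\top W_tv/4$ by at most $2B^2$. So with probability $1-\delta/8$, for all $t\le T$ and all $\|v\|\le2B$,
$$\sum_{j\le t}\langle v,\xi_j\rangle\le\tfrac14v^\top W_tv+8Bd\ell+6B^2. \tag{9}$$

Now take $t=(k-1)H$ and $v=\theta_k-\theta^*$. The optimality condition for $\theta_k$ gives $\|v\|_{\Sigma_k}^2\le\langle v,b_k-\Sigma_k\theta^*\rangle$. Moreover,
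$$b_k-\Sigma_k\theta^*=\sum_{j\le t}\xi_j+\sum_{j\le t}\big(u_j(y_j)-g_{x_j}(y_j)\big)-\Big(I+\sum_{j\le t}(\Gamma_{x_j}-G_{x_j})\Big)\theta^*.$$
By (c) and (b), the last two terms have total norm at most $1+3B\le4B$. Using (9) and $W_t\preceq\Sigma_k$, we obtain
$$\tfrac34\|v\|_{\Sigma_k}^2\le14B^2+8Bd\ell.$$
Hence $\|v\|_{\Sigma_k}\le\beta$.

For any $V$ with values in $[0,1]$, equation (3) and part (b) now give
$$|\langle\psi_V(x),v\rangle|\le\sqrt{\kappa\,v^\top\Gamma_xv}\le\beta\sqrt{\kappa\operatorname{tr}(\Sigma_k^{-1}\Gamma_x)}.$$
Add the error $\zeta$ from (d). Since $[\mathbb PV](x)\in[0,1]$, clipping does not increase the error and caps it at $1$. This proves (6). ∎

### B.3 Proof of Lemma A.3

We use a truncated error recursion in the manner of Kaufmann et al. [11]. Let $U_{H+1}=0$ and
$$U_h(s)=\max_a\min\{1,\ e_{K+1}(s,a)+[\mathbb PU_{h+1}](s,a)\}.$$

Let $V_h,Q_h$ be computed in Phase II, and let $\circ$ stand for either $*$ or $\pi$. We claim that
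$$|V_h-V_h^\circ/H|\le U_h+(H+1-h)\zeta.$$
This is clear for $h=H+1$. Assume it holds at $h+1$. Both $Q_h$ and $Q_h^\circ/H$ lie in $[0,1]$, so (6) gives
$$|Q_h-Q_h^\circ/H|\le\min\{1,\ e_{K+1}+\zeta+\mathbb PU_{h+1}+(H-h)\zeta\}.$$
For $\circ=*$ we maximize over actions, and for $\circ=\pi$ we evaluate at $\pi_h(s)$. This proves the claim at $h$. Consequently
$$V_1^*-V_1^\pi\le2HU_1+2H^2\zeta. \tag{10}$$

Next let $V_h^k,Q_h^k$ be computed before episode $k$. By (6),
$$\min\{1,\ e_k+\mathbb PV_{h+1}^k\}\le Q_h^k\le3e_k+2\zeta+\mathbb PV_{h+1}^k.$$
Since $\Sigma_k\preceq\Sigma_{K+1}$, we have $e_k\ge e_{K+1}$. The left inequality then gives $V_h^k\ge U_h$ by induction. Unrolling the right inequality along $\pi^k$ yields
$$\mathbb E_{s\sim\mu}U_1(s)\le3\,\mathbb E_k\Big[\sum_he_k(x_h^k)\Big]+2H\zeta.$$
Substituting this into (10) completes the proof. ∎

### B.4 Proof of Lemma A.4

Let $q_k=\sum_h\operatorname{tr}(\Sigma_k^{-1}\Gamma_h^k)$ and $\bar q_k=\min\{1,q_k\}$. We have $\det\Sigma_{k+1}\ge(1+q_k)\det\Sigma_k$ and $\bar q_k\le2\log(1+q_k)$. Hence $\sum_k\bar q_k\le2D$.

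If $q_k>1$, then $X_k\le H\bar q_k$. Otherwise $X_k\le a\sqrt{H\bar q_k}$ by the Cauchy–Schwarz inequality. Summing over $k$ gives $\sum_kX_k\le2HD+a\sqrt{2HKD}$.

Finally, $X_k\in[0,H]$ and $e^{-z}\le1-z/2$ on $[0,1]$. So $\exp\big(\sum_k(\mathbb E_kX_k/2-X_k)/H\big)$ has mean at most $1$. By Markov's inequality, $\sum_k\mathbb E_kX_k\le2\sum_kX_k+2H\ell$ except with probability $e^{-\ell}\le\delta/8$. ∎

## C Proof of Lower Bound

Put $\gamma=50\epsilon$, and let $\mathsf h(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$ be the squared Hellinger distance. The following lemma supplies the probes. Its rates are those known for closeness testing [5, 4], up to logarithms. We prove it in Appendix D because we also need the mirror symmetry and the Hellinger bound in (ii). The Hellinger bound is what extends the theorem from $K\lesssim N$ to $K\lesssim N\epsilon^{-2}$.

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\le c_0$, $n\ge\epsilon^{-4}/8$ and $K\ge\epsilon^{-2}$. There are priors $\Pi_0,\Pi_1$ over distributions on $[n]\times\{+,-\}$ and an integer*
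$$q\ge c_0\max\Big\{\frac{n^{2/3}}{\epsilon^{4/3}},\ \frac n{K\epsilon^2\log^4n}\Big\}$$
*such that:*

- *(i) under $\Pi_0$, almost surely $\mathrm{TV}(p,\bar p)\le1/(100K)$;*
- *(ii) under $\Pi_1$, almost surely $\mathrm{TV}(p,\bar p)\ge5\epsilon$ and $\mathsf h(p,\bar p)\le3\gamma^2$;*
- *(iii) $\mathrm{TV}(\mathbb E_{\Pi_0}p^{\otimes q},\mathbb E_{\Pi_1}p^{\otimes q})\le0.05$.*

*Proof of Theorem 6.1.* Use the MDP of Section 6, padding the features with zeros if $d>2$. We have $N\ge N_0/32$ and $n\ge S/8$. Let $k_0=\lfloor1/(600\gamma^2)\rfloor$. Since $q\ge c_0\epsilon^{-4}/4$, for small enough $c$ we have
$$1\le k_0\le q/2,\qquad K\le Nk_0/20.$$
It suffices to show that an algorithm making $M\le Nq/40$ calls during exploration fails with probability greater than $1/3$ on some instance.

Draw $J$ uniformly from $[N]$. Draw $p_J\sim\Pi_1$, and $p_j\sim\Pi_0$ for $j\ne J$, all independently.

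*Step 1: the agent rarely visits $x_J$.* Let the true kernel be $P_1$. Let $F$ be the event that exploration makes at most $q/2$ calls at $x_J$ and at most $k_0$ real visits to $x_J$.

Consider a reference experiment in which $p_J$ is also drawn from $\Pi_0$. There $J$ is independent of the run, so Markov's inequality gives
$$\Pr(F^c)\le\frac{2M}{Nq}+\frac K{Nk_0}\le0.1.$$

Each call or visit at $x_J$ can be answered from one sample of $p_J$, flipping its sign when a sample of $P_2$ is required. To decide whether $F$ holds, run exploration until it ends or makes a request that violates $F$. This uses at most $q/2+k_0\le q$ samples of $p_J$. Given $J$, all other randomness is independent of these samples and has the same law in both experiments. By (iii), $\Pr(F)\ge0.85$ in the actual experiment.

*Step 2: the agent cannot tell $P_1$ from $P_2$.* Fix $J,p_1,\dots,p_N$. Couple the runs under the two true kernels, using the same internal randomness and the same simulator answers.

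Couple the first $k_0$ real transitions at $x_J$ optimally as a block. By (ii), the two blocks differ with probability
$$\mathrm{TV}(p_J^{\otimes k_0},\bar p_J^{\otimes k_0})\le\sqrt{2k_0\,\mathsf h(p_J,\bar p_J)}\le0.1.$$
Couple each real transition at another probe optimally when it occurs. There are at most $K$ of these, so by (i) they all agree except with probability $0.01$.

If $F$ holds in the first run and no coupling fails, the two exploration phases are identical. Averaged over the instance, this has probability at least $0.85-0.1-0.01=0.74$.

*Step 3: the reward.* At step $h_0$, give reward $1$ at $x_J$ and at the safe pairs. At step $h_0+1$, give reward $1/2$ at $\bot$, and reward $\frac12+\frac12\operatorname{sgn}(p_J(y)-\bar p_J(y))$ at each outcome $y$. All other rewards are zero. This reward does not depend on which kernel is true.

Let $\Delta=\mathrm{TV}(p_J,\bar p_J)=\sum_t|p_J(t,+)-p_J(t,-)|$. Playing $x_J$ has value $(3+\Delta)/2$ under $P_1$ and $(3-\Delta)/2$ under $P_2$. A safe pair has value $3/2$, and any other probe has value at most $1$.

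A policy that plays $x_J$ with probability $\chi$ therefore loses at least $(1-\chi)\Delta/2$ under $P_1$ and at least $\chi\Delta/2$ under $P_2$. One of these losses is at least $\Delta/4>\epsilon$.

When the exploration phases coincide, the planner has the same input in both runs, even if it is given $\phi$. It returns the same policy, so it fails in at least one run. Averaged over the instance and the two kernels, the failure probability is at least $0.37>1/3$. ∎

## D Missing Proofs in Appendix C

*Proof of Lemma C.1.* Let $c_1=1/20000$ and $L=\lceil\log n\rceil+16$, and put
$$\rho=\max\{\rho_1,\rho_2\},\qquad \rho_1=\frac{c_1}{(n\gamma^4)^{1/3}},\qquad \rho_2=\frac{c_1}{K\gamma^2L^4},\qquad q=\lfloor n\rho/4\rfloor.$$
The hypotheses give $n\gamma^4\ge1$ and $K\gamma^2\ge1$, so $\rho\le c_1$. For small $c_0$ we have $\gamma\le1$ and $n\rho\ge c_1\gamma^{-4}\ge900$, and $q$ satisfies the stated bound.

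*Step 1: priors for one pair of outcomes.* On points $z=(z_+,z_-)\in[0,1]^2$, let $\lambda_0$ be the point mass at $\frac\rho2(1,1)$. Let $\lambda_1$ be uniform on the two points $\frac\rho2(1\pm\gamma,1\mp\gamma)$. We will choose nonnegative measures $\sigma_0,\sigma_1$ on $[0,1]^2$ with a common mass $\alpha$ such that
$$\alpha\le\rho,\qquad \int|z_+-z_-|\,d\sigma_b\le\frac{c_1\rho}K\quad(b=0,1). \tag{11}$$
Put $\Lambda_b=(\lambda_b+\sigma_b)/(1+\alpha)$. Let $\mathcal R_b$ be the law of two independent Poisson counts with means $z\sim\Lambda_b$, that is,
$$\mathcal R_b(i,j)=\int f_{ij}\,d\Lambda_b,\qquad f_{ij}(z)=e^{-z_+-z_-}\frac{z_+^iz_-^j}{i!\,j!}.$$
Our choice will also ensure
$$\mathrm{TV}(\mathcal R_0^{\otimes n},\mathcal R_1^{\otimes n})\le0.01. \tag{12}$$

*Case $\rho=\rho_1$.* Let $\sigma_0=\sigma_1$ put mass $\rho$ at $(\frac12,\frac12)$. Then (11) holds.

Write $k=i+j$. The coefficients of the polynomial $(1+t)^i(1-t)^j$ have absolute sum at most $2^k$. Its average over $t=\pm\gamma$ therefore differs from $1$ by at most $\gamma^22^k$, and it equals $1$ if $k\le1$. Thus
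$$(1+\alpha)\,|\mathcal R_1(i,j)-\mathcal R_0(i,j)|\le\frac{\gamma^2\rho^k}{i!\,j!}\mathbf 1\{k\ge2\},\qquad (1+\alpha)\,\mathcal R_0(i,j)\ge\frac{\rho\,2^{-k}}{e\,i!\,j!}.$$
Using $\sum_{i+j=k}1/(i!\,j!)=2^k/k!$, we get
$$\chi^2(\mathcal R_1\|\mathcal R_0)\le e\gamma^4\sum_{k\ge2}\frac{4^k\rho^{2k-1}}{k!}\le e^5\gamma^4\rho^3=\frac{e^5c_1^3}n.$$
Since $\mathrm{KL}\le\chi^2$ and KL is additive over products, Pinsker's inequality gives (12).

*Case $\rho=\rho_2$.* Let $f$ be a polynomial of total degree at most $L$, and let $\|f\|_\infty$ be its supremum norm on $[0,1]^2$. Markov's inequality for polynomials gives $\|\partial_\pm f\|_\infty\le2L^2\|f\|_\infty$. By Taylor's theorem,
$$\Big|\int f\,d(\lambda_1-\lambda_0)\Big|\le\frac12\Big(\frac{\gamma\rho}2\Big)^2\|(\partial_+-\partial_-)^2f\|_\infty\le2\gamma^2\rho^2L^4\|f\|_\infty.$$
By the Hahn–Banach and Riesz representation theorems, there is a signed measure on $[0,1]^2$ of total variation norm at most $2\gamma^2\rho^2L^4$ that agrees with $\lambda_1-\lambda_0$ on these polynomials. Let $\sigma_0-\sigma_1$ be its Jordan decomposition.

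Taking $f=1$ shows that the two parts have the same mass, which satisfies $\alpha\le\gamma^2\rho^2L^4=c_1\rho/K$. So (11) holds, and $\Lambda_0,\Lambda_1$ have equal moments up to total degree $L$.

Expand each $f_{ij}$ in its Taylor series at $0$. The absolute values of the terms of degree $k$, summed over $i,j$, add up to the degree-$k$ term of $e^{2(z_++z_-)}$. On $[0,1]^2$ this is at most $4^k/k!$. Terms of degree at most $L$ cancel in $\mathcal R_1-\mathcal R_0$, so
$$n\,\mathrm{TV}(\mathcal R_0,\mathcal R_1)\le n\sum_{k>L}\frac{4^k}{k!}\le ne^{4e-L}\le0.01.$$
This gives (12).

*Step 2: normalization.* Draw $z^1,\dots,z^n$ independently from $\Lambda_b$. Call $t$ *light* if $z^t$ came from the component $\lambda_b$, and *heavy* otherwise. Put $Z=\sum_t(z_+^t+z_-^t)$ and $p(t,\pm)=z_\pm^t/Z$.

Let $E$ be the event that at most $2n\rho$ indices are heavy and
$$\Xi:=\sum_{t\text{ heavy}}|z_+^t-z_-^t|\le\frac{n\rho}{200K}.$$
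By (11) and the inequalities of Chebyshev and Markov, $\Pr(E^c)\le1/(n\rho)+0.01$. Define $\Pi_b$ as the law of $p$ given $E$.

On $E$, at least $n/2$ indices are light, and $n\rho/2\le Z\le5n\rho$. Recall that $\mathrm{TV}(p,\bar p)=\sum_t|z_+^t-z_-^t|/Z$. For $b=0$ this equals $\Xi/Z\le1/(100K)$, which is (i). For $b=1$ it is at least $(n\gamma\rho/2)/(5n\rho)=5\epsilon$.

For $b=1$, the quantity $\big(\sqrt{z_+^t}-\sqrt{z_-^t}\big)^2$ is at most $\gamma^2\rho$ at a light index and at most $|z_+^t-z_-^t|$ at a heavy one. Hence
$$\mathsf h(p,\bar p)=\frac1Z\sum_t\Big(\sqrt{z_+^t}-\sqrt{z_-^t}\Big)^2\le2\gamma^2+\frac1{100K}\le3\gamma^2.$$
This completes (ii).

*Step 3: from Poisson counts to samples.* Given $z^1,\dots,z^n$, independent Poisson counts with these means form the histogram of $\mathrm{Poi}(Z)$ independent draws from $p$. Put the draws in random order and keep the first $q$, declaring failure if there are fewer.

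On $E$ we have $Z\ge2q$, so by Chebyshev's inequality failure has probability at most $4/Z\le8/(n\rho)$. The procedure is the same for both values of $b$. It maps $\mathcal R_b^{\otimes n}$ to a law within total variation $0.01+9/(n\rho)\le0.02$ of $\mathbb E_{\Pi_b}p^{\otimes q}$. Together with (12), this gives (iii). ∎
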